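# Quantizing tensor network models with polylogarithmic data re-uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every variational quantum machine learning (VQML) model is a matrix product state (MPS) model on a trigonometric feature map. We study the converse. Given a classical MPS model of $N$ angles with values in $[-1,1]$, how often must a circuit upload each angle to output the same function with a bounded observable? One upload fails already at bond dimension four, and circuits with a single encoding layer need $\Theta(\sqrt N)$ uploads in the worst case. We prove that sequential circuits need only $O(\sqrt\chi\,\log^2N\,\log(N/\epsilon))$ uploads for every bounded model of bond dimension $\chi$, with uniform error $\epsilon$ and polynomial circuit size. No postselection is used, and no isometry or conditioning assumption is made on the tensors. We also prove that polynomial dependence on $\chi$ and on $\log(1/\epsilon)$ is necessary. In particular, exact representation can require $\Omega(N^{1/4})$ uploads at constant bond dimension.

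## I. Introduction

A variational quantum machine learning (VQML) model turns classical data into rotation angles, applies these rotations inside a trainable circuit, and returns an expectation value. The output is a trigonometric polynomial in the angles [1]. Shin, Teo and Jeong [2] showed that it is a matrix product state (MPS) model in the sense of Ref. [3], with a product feature map and a coefficient tensor constrained by the circuit. They then compared it with classical MPS (CMPS) models that receive the same angles. Their work, like other work on classical surrogates [4,5], asks when the classical model can replace the quantum one.

The comparison has a second direction. Because the quantum coefficient tensor is constrained, a VQML model might miss functions that are easy for its classical competitor. We call the task of reproducing a CMPS model by a circuit with the same pre-processing *quantization*.

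Networks of isometries can be run directly as circuits [6]. General tensors can be embedded one by one in unitaries, at the price of postselection and of a normalization that multiplies along the chain [7,8]. Recursive amplitude amplification removes postselection for well-conditioned matrix product unitaries, with an overhead that is a power of the chain length [9]. One can also estimate every angle and contract the network classically, which takes $O(\sqrt N)$ uploads of each of the $N$ angles. This is the best general guarantee we know how to obtain from earlier methods.

In this work we reduce that cost to polylogarithmic in $N$, assuming only that the classical function is bounded. The construction stores the bond vectors of the MPS in the positions of oscillators, where any linear map can be applied reversibly. Vacuum noise then accumulates along the chain and makes the gates expensive. We control it with about $\log_2N$ sweeps in alternating directions, each of which prepares the noise correlations that keep the next one cheap.

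We complement the construction with lower bounds. One of them shows that large bond dimension, the obstacle to dequantization identified in Ref. [2], can also obstruct quantization.

Section II fixes the two model classes. Section III defines quantization and treats circuits with one upload or one encoding layer. Section IV contains the main construction and Sec. V the lower bounds. Section VI discusses related work and open points.

## II. Preliminaries of quantum and classical models on a common feature map

Pre-processing maps a data point to angles $\phi=(\phi_1,\dots,\phi_N)$, which we treat as free variables. The feature map of Ref. [2] is

$$\mathbf T(\phi)=\bigotimes_{k=1}^N T(\phi_k),\qquad T(\theta)=(1,\cos\theta,\sin\theta).$$

A CMPS model is the contraction of $\mathbf T$ with a real MPS. Equivalently,

$$f_C(\phi)=A_N(\phi_N)\cdots A_1(\phi_1),\qquad A_k(\theta)=A_k^0+A_k^1\cos\theta+A_k^2\sin\theta, \tag{1}$$

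where $A_k^\nu$ is a real $\chi_k\times\chi_{k-1}$ matrix and $\chi_0=\chi_N=1$. The bond dimension is $\chi=\max_k\chi_k$. We abbreviate partial products as

$$A_{k,j}=A_k(\phi_k)\cdots A_{j+1}(\phi_{j+1}),\qquad A_{k,k}=I.$$

The model is *bounded* if $|f_C(\phi)|\le1$ for all angles. If the pre-processing functions are correlated, this is stronger than boundedness on the data alone.

A VQML model with $R$ *uploads* [10] is a circuit, on any number of qubits, made of $\phi$-independent unitaries and at most $R$ encoding gates $e^{-i\phi_kZ/2}$ for each $k$, in any order. Up to a global phase its final state is

$$\psi(\phi)=\sum_{s\in\{0,\dots,R\}^N}e^{is\cdot\phi}\,\psi_s,\qquad \sum_s\|\psi_s\|^2=1. \tag{2}$$

Its output is $f_Q(\phi)=\langle\psi(\phi)|O|\psi(\phi)\rangle$ for a Hermitian $O$. The case $R=1$ is the basis-equivalent setting of Ref. [2]. The model is *parallel* if all encoding gates form one layer, in which case the vectors $\psi_s$ are mutually orthogonal.

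We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal D_2(f,g)$ for the mean of $|f-g|^2$ over uniform angles.

## III. Quantization of function classes of CMPS models

The norm of the observable must be part of the problem, since it controls the number of shots needed to read the output.

**Definition 1 (Quantization of a CMPS model).** An $(R,\epsilon)$-quantization of a bounded CMPS model $f_C$ is a VQML model with $R$ uploads and $\|O\|\le2$ such that $|f_Q(\phi)-f_C(\phi)|\le\epsilon$ for all $\phi$.

The circuit sees the angles only through its encoding gates. Computing $f_C$ classically and encoding the result would change the pre-processing, which the comparison holds fixed.

We first determine what the simplest circuits achieve. Put $\gamma_R=1/\cos\frac{\pi}{R+2}$, so that $\gamma_1=2$ and $\ln\gamma_R=\Theta(R^{-2})$.

**Proposition 1 (One upload fails, and parallel models need order $\sqrt N$ uploads).**

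(a) Every bounded CMPS model is exactly the output of a parallel model with $R$ uploads and $\|O\|\le\gamma_R^N$.

(b) There is a bounded CMPS model with $\chi\le4$ such that

$$\mathcal D_2(f_Q,f_C)\ge\tfrac14-\gamma_R^{-N/2}\|O\|$$

for every parallel model with $R$ uploads, and for every model with $R=1$.

*Proof.* (a) For each $k$, use $R$ qubits to prepare the optimal clock state [11] $\sum_{s=0}^R a_se^{is\phi_k}|1^s0^{R-s}\rangle$, with $a_s\propto\sin\frac{\pi(s+1)}{R+2}$. The covariant phase measurement returns $\theta_k$ with

$$\mathbb E\,e^{i\theta_k}=e^{i\phi_k}\sum_sa_sa_{s+1}=e^{i\phi_k}/\gamma_R .$$

Hence $\frac{\gamma_R+1}2T(\theta_k)-\frac{\gamma_R-1}2T(\theta_k+\pi)$ has mean $T(\phi_k)$. Inserting these independent vectors into the MPS gives an unbiased estimator of $f_C(\phi)$. It is a combination of values of $f_C$ with total absolute weight $\gamma_R^N$. Integrating it against the measurement gives $O$.

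(b) We use a version of the Rudin–Shapiro polynomials [12]. With $H$ the Hadamard matrix, let

$$F(\phi)=\langle0|He^{i\phi_NZ}H\cdots He^{i\phi_1Z}H|0\rangle,\qquad f_C=\mathrm{Re}\,(e^{i\pi/4}F).$$

This model is bounded and has real bond dimension at most four. The Fourier coefficients of $F$ equal $\pm2^{-(N+1)/2}$ on $\{\pm1\}^N$ and vanish elsewhere. Those of $f_C$ therefore have modulus $2^{-N/2-1}$ on the same set, and the mean of $f_C^2$ is $1/4$.

Write $s\sim t$ when $t-s\in\{\pm1\}^N$. By Eq. (2),

$$\mathcal D_2(f_Q,f_C)\ge\tfrac14-2^{-N/2}\sum_{s\sim t}|\langle\psi_s|O|\psi_t\rangle| .$$

For $R=1$ each $s$ has one partner, so the sum is at most $\|O\|$. For a parallel model, put $a_s=\|\psi_s\|$ and let $O_{st}$ be the entries of $O$ between the normalized nonzero $\psi_s$. The sum is at most

$$\Big(\sum_{s\sim t}a_sa_t\Big)^{1/2}\Big(\sum_{s,t}a_sa_t|O_{st}|^2\Big)^{1/2}\le(2/\gamma_R)^{N/2}\,\|O\|.$$

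For the first factor we used that the path on $R+1$ vertices has adjacency norm $2/\gamma_R$. For the second we used $a_sa_t\le(a_s^2+a_t^2)/2$. ∎

The example in (b) is a product of unitaries, so a sequential Hadamard test outputs it with two uploads. This is special. Proposition 3 below gives bounded models of constant bond dimension for which every exact construction with constant $R$ has an exponentially large observable. No choice of gauge can therefore make site-by-site embedding work in general.

## IV. Quantization using sequential re-uploading

**Theorem 1 (Bounded CMPS models are quantized with polylogarithmically many uploads).** Let $N\ge2$, $0<\epsilon\le1/2$ and $0<\eta\le1$. For every bounded CMPS model of bond dimension at most $\chi$, there is a VQML model with $\|O\|\le1+\eta$ and

$$R=O\!\left(\eta^{-1}\sqrt\chi\,\log^2N\,\log\frac N\epsilon\right)$$

uploads such that, for every $\phi$:

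1. $|f_Q(\phi)-f_C(\phi)|\le\epsilon$;
2. a single measurement of $O$ lies within $\eta$ of $f_C(\phi)$ with probability at least $1-\epsilon$.

The circuit has $\mathrm{poly}(N,\chi,1/\eta,1/\epsilon)$ one- and two-qubit gates. It belongs to one ansatz determined by $N,\chi,\eta,\epsilon$, in which $f_C$ only sets an initial layer of single-qubit gates.

Taking $\eta=1$ gives an $(R,\epsilon)$-quantization. The proof has three parts: a choice of gauge, an ideal circuit on oscillators, and a bound on the cost of its gates.

### A. A gauge with bounded partial products

Boundedness does not let us make every $A_k$ a contraction. It does let us bound all partial products at once, independently of their length. The argument is the Kiefer–Wolfowitz form of John's ellipsoid theorem [13].

**Lemma 1.** A bounded CMPS model has a representation (1), with no larger bond dimensions, such that for all angles and all $j\le k$,

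$$\|A_{k,j}\|_F\le\sqrt\chi,\qquad \|A_{N,j}\|\le1. \tag{3}$$

*Proof.* Assume $f_C\not\equiv0$, as the other case is trivial. Let $\mathcal W_k$ be the compact set of row vectors $A_{N,k}$ obtained as the angles vary. Since $\mathcal W_kA_k(\theta)\subseteq\mathcal W_{k-1}$, we may restrict each bond to the span of $\mathcal W_k$.

For $0<k<N$, choose a probability measure $\mu_k$ on $\mathcal W_k$ that maximizes the determinant of $M_k=\int w^Tw\,d\mu_k$. This matrix is invertible. For $w\in\mathcal W_k$, the derivative of $\ln\det((1-t)M_k+tw^Tw)$ at $t=0$ is nonpositive, so $wM_k^{-1}w^T\le\chi_k$.

Change the basis of bond $k$ so that $M_k=I/\chi_k$. Then $\|w\|\le1$ on $\mathcal W_k$. Both properties also hold for $\mathcal W_N=\{1\}$, and $|w|\le1$ on $\mathcal W_0$ because the model is bounded. This proves the second inequality.

For $j<k$ and $w\in\mathcal W_k$ we have $wA_{k,j}\in\mathcal W_j$. Thus

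$$\|A_{k,j}\|_F^2=\chi_k\int\|wA_{k,j}\|^2\,d\mu_k\le\chi .$$

The case $j=k$ is immediate. ∎

We use this gauge from now on, and pad all inner bonds with zeros to dimension $\chi$. Each of $A_k^0,A_k^1,A_k^2$ is half a sum or difference of two values of $A_k(\theta)$. Consequently,

$$\|A_{m,k}A_k^\nu A_{k-1,j}\|_F\le\sqrt\chi\qquad(j<k\le m). \tag{4}$$

### B. Alternating sweeps

Give bond $k$ a register of $\chi_k$ oscillators, with position vector $q_k$ and momentum vector $p_k$. All oscillators start in the vacuum, where each quadrature has variance $1/2$. The basic gate is

$$V_k(t)=\exp\!\big(-it\,p_k^TA_k(\phi_k)\,q_{k-1}\big).$$

In the Heisenberg picture it acts by

$$q_k\mapsto q_k+tA_kq_{k-1},\qquad p_{k-1}\mapsto p_{k-1}-tA_k^Tp_k, \tag{5}$$

and it fixes all other quadratures.

Let $S$ be the block matrix whose only nonzero blocks are $S_{k,k-1}=A_k(\phi_k)$. It is nilpotent. For a power series $g(z)=\sum_ng_nz^n$, the $(k,j)$ block of $g(S)$ is $g_{k-j}A_{k,j}$ when $j\le k$. We use two kinds of sweep on $q=(q_0,\dots,q_N)$:

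- A *forward sweep* applies $V_1(\lambda),\dots,V_N(\lambda)$ in this order, and maps $q$ to $(1-\lambda S)^{-1}q$.
- A *backward sweep* applies $V_N(-\lambda),\dots,V_1(-\lambda)$ in this order, and maps $q$ to $(1-\lambda S)q$.

In both cases the momenta transform by the inverse transpose.

One forward sweep with $\lambda=1$ already converts a shift of $q_0$ into a shift of $q_N$ proportional to $f_C$. However, it adds up the vacuum noise of all registers, so the positions can reach size $\sqrt N$. We avoid this by approaching $\lambda=1$ one scale at a time.

For $\ell\ge1$, let $\lambda_\ell\in(0,1)$ solve $(1-\lambda_\ell)^2=4^{-\ell}\lambda_\ell$. Equivalently, $2\sinh(\frac12\ln\lambda_\ell^{-1})=2^{-\ell}$. Hence $\lambda_\ell$ increases with $\ell$, and $\ln\lambda_\ell^{-1}\le2^{-\ell}$. Define

$$h_0(z)=1,\qquad h_\ell(z)=\frac1{(1-\lambda_\ell z)\,h_{\ell-1}(z)}=\sum_{n\ge0}h_{\ell,n}z^n. \tag{6}$$

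**Lemma 2.** For every $\ell\ge0$, $\sum_nh_{\ell,n}^2\le3(\ell+3)$.

The proof is in Appendix A.

Let $L$ be the smallest odd integer with $2^L\ge N$. For a parameter $\Lambda\ge1$, put

$$\Gamma=3(L+3),\qquad b=2\sqrt{\Gamma\Lambda}/\eta,\qquad \tau=7\sqrt\chi\,\Gamma\Lambda/\eta .$$

The *ideal circuit* performs sweeps $\ell=1,\dots,L$ with parameters $\lambda_\ell$, forward for odd $\ell$ and backward for even $\ell$. Just before the last sweep it shifts $q_0$ by $b\lambda_L^{-N}$, which is at most $eb$. Finally it measures $q_N/b$.

Let $q^\circ,p^\circ$ be the initial quadratures. Apart from the shift, Eq. (6) gives by induction that after sweep $\ell$,

$$\begin{aligned}q&=h_\ell(S)\,q^\circ&&(\ell\text{ odd}),\\ q&=h_\ell(S)^{-1}q^\circ,\quad p=h_\ell(S)^Tp^\circ&&(\ell\text{ even}).\end{aligned} \tag{7}$$

In the last sweep, the shift contributes $b\lambda_L^{k-N}A_{k,0}$ to $q_k$. At the end, therefore,

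$$\frac{q_N}b=f_C(\phi)+\frac1b\sum_{j=0}^Nh_{L,N-j}\,A_{N,j}\,q_j^\circ .$$

By Lemmas 1 and 2, this is a Gaussian with mean $f_C(\phi)$ and variance at most $\Gamma/(2b^2)=\eta^2/(8\Lambda)$. In particular,

$$\Pr\big(|q_N/b-f_C(\phi)|>\eta/2\big)\le2e^{-\Lambda}. \tag{8}$$

### C. The cost of one gate

In a representation where $p_k$ and $q_{k-1}$ are diagonal, $V_k(t)$ is multiplication by

$$e^{-it(c_0+c_1\cos\phi_k+c_2\sin\phi_k)},\qquad c_\nu=p_k^TA_k^\nu q_{k-1}. \tag{9}$$

Its cost in encoding gates is governed by the size of $c_1$ and $c_2$. The alternating schedule keeps these small throughout the circuit.

**Lemma 3.** For every $\phi$, in the state just before any gate $V_k$ of the ideal circuit,

$$\Pr\big(\max(|c_1|,|c_2|)>\tau\big)\le12e^{-\Lambda}.$$

*Proof.* Suppose the gate belongs to sweep $\ell$. By Eq. (5), within a sweep $q_{k-1}$ is changed only by $V_{k-1}$, and $p_k$ only by $V_{k+1}$. In a forward sweep, $q_{k-1}$ therefore has its value from after the sweep and $p_k$ its value from before. In a backward sweep the reverse holds.

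In both cases Eq. (7) gives

$$q_{k-1}=\sum_{j<k}g_{k-1-j}A_{k-1,j}\,q_j^\circ+\alpha A_{k-1,0},\qquad p_k=\sum_{m\ge k}g'_{m-k}A_{m,k}^T\,p_m^\circ ,$$

where $\{g,g'\}=\{h_{\ell-1},h_\ell\}$ and $0\le\alpha\le eb$. With $B_{m,j}=A_{m,k}A_k^\nu A_{k-1,j}$, we obtain

$$c_\nu=\sum_{m\ge k>j}g'_{m-k}\,g_{k-1-j}\,(p_m^\circ)^TB_{m,j}\,q_j^\circ+\alpha\sum_{m\ge k}g'_{m-k}\,(p_m^\circ)^TB_{m,0}.$$

The momenta and positions in this expression belong to different registers. They commute, and in the vacuum they are independent centered Gaussians of variance $1/2$.

The first sum is a bilinear form $(p^\circ)^TKq^\circ$, with $\|K\|_F\le\sqrt\chi\,\Gamma$ by Eq. (4) and Lemma 2. If $\sigma_i$ are the singular values of $K$ and $u=\pm1/(\sqrt\chi\,\Gamma)$, then

$$\mathbb E\,e^{u(p^\circ)^TKq^\circ}=\prod_i(1-u^2\sigma_i^2/4)^{-1/2}\le(3/4)^{-1/2}<2 .$$

So its modulus exceeds $\sqrt\chi\,\Gamma\Lambda$ with probability at most $4e^{-\Lambda}$.

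The second term is a centered Gaussian of variance at most $e^2b^2\chi\Gamma/2$. Its modulus exceeds $eb\sqrt{\chi\Gamma\Lambda}=2e\sqrt\chi\,\Gamma\Lambda/\eta$ with probability at most $2e^{-\Lambda}$. Since $1+2e<7$, a union bound over $\nu=1,2$ finishes the proof. ∎

The phase (9) is implemented by quantum signal processing, as in Hamiltonian simulation [14]. We use the following result of Ref. [15]. If a complex polynomial $P(z)$ of degree at most $n$ satisfies $|P|\le1$ on the unit circle, then there are $U_j\in U(2)$ with

$$P(z)=\langle0|U_nD\,U_{n-1}\cdots D\,U_0|0\rangle,\qquad D=\mathrm{diag}(1,z).$$

**Lemma 4.** For $0<\delta<1/2$ there is $d=O(\tau+\log(1/\delta))$ with the following property. Whenever $|a_1|,|a_2|\le2\tau$, a single-qubit circuit with $2d$ gates $e^{-i\theta Z/2}$ maps $|0\rangle$ to within $\delta$ of $e^{i(a_1\cos\theta+a_2\sin\theta)}|0\rangle$ for all $\theta$.

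*Proof.* Put $y=a_1\cos\theta+a_2\sin\theta$. The order-$d$ Taylor polynomial of $e^{iy}$ has error at most $(4\tau)^{d+1}/(d+1)!$, which is at most $\delta^2/4$ for $d$ of the stated size. Dividing it by $1+\delta^2/4$ gives a trigonometric polynomial $G(\theta)$ of degree at most $d$, with $|G|\le1$ and $|G-e^{iy}|\le\delta^2/2$.

Apply the cited result to $z^dG$, where $z=e^{i\theta}$. Since $e^{-i\theta Z/2}=z^{-1/2}D$, the resulting circuit has amplitude $G$ on $|0\rangle$. Its squared distance from the target state is $2-2\,\mathrm{Re}(e^{-iy}G)\le\delta^2$. ∎

*Proof of Theorem 1.* Take $\delta=\epsilon/(CNL)$ for a large absolute constant $C$, and $\Lambda=2\ln(1/\delta)$. Store each oscillator on a finite grid.

To apply $V_k(t)$, compute the numbers $-tc_\nu$ reversibly and apply the phase $e^{-itc_0}$. Then run the circuit of Lemma 4 on an ancilla, with its fixed unitaries controlled by $(-tc_1,-tc_2)$, and uncompute. The encoding gates themselves need no control. By Lemma 3, the part of the state outside the range of Lemma 4 has norm $O(\delta)$.

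Appendix B shows that this gives a qubit circuit of the claimed size and form, with error $O(\delta)$ per step. Its output distribution is within total variation $O(NL\delta)$ of the ideal one, rounded to a grid of spacing at most $\delta$.

Let $O$ be $q_N/b$ clipped to $[-1-\eta,1+\eta]$. Clipping changes the mean of the ideal Gaussian by $O(e^{-\Lambda})$. This gives the first claim, and Eq. (8) gives the second.

Each angle occurs in one gate $V_k$ per sweep. Hence

$$R=L\cdot O(\tau+\Lambda)=O(\eta^{-1}\sqrt\chi\,L^2\Lambda),$$

with $L=O(\log N)$ and $\Lambda=O(\log(N/\epsilon))$. ∎

## V. CMPS models that are expensive to quantize

The bound of Theorem 1 is polynomial in $\chi$ and in $\log(1/\epsilon)$. Neither dependence can be made subpolynomial while the dependence on $N$ remains polylogarithmic. The following results hold for circuits of unlimited size.

### A. Large bond dimension

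**Proposition 2 (Large bond dimension can obstruct quantization).** For $N$ divisible by four, there is a bounded CMPS model with $\chi\le N^2$ for which every $(R,1/N)$-quantization has

$$R=\Omega\big(N^{1/8}/\log^{1/4}N\big).$$

The proof is in Appendix C. It compares the supremum of a random quartic form with the fourth derivatives that a circuit can produce. This adapts the gap between bounded and completely bounded forms [16,17] to a separate budget for each angle.

### B. Very high precision

**Proposition 3 (Exact quantization can need polynomially many uploads).** There is $c>0$ such that, for $N$ divisible by six, some bounded CMPS model with $\chi\le27$ has the following property. Every VQML model with $R\ge1$ uploads and uniform error at most $\epsilon$ satisfies

$$\|O\|\ge(1+cR^{-4})^{N/6}-\epsilon\,(2R+1)^N. \tag{10}$$

In particular, an $(R,\epsilon)$-quantization with $\epsilon\le(3N)^{-N}$ has $R=\Omega(N^{1/4})$.

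The proof is in Appendix D. It rests on the fact that $\|O\|-f_Q$ is a sum of squares, a known source of query lower bounds [18,19].

The worst-case costs of quantizing bounded CMPS models are thus as follows.

- With one upload, constant error can require $\|O\|=\Omega(2^{N/2})$.
- Parallel models need $\Theta(\sqrt N)$ uploads at small constant error, for every $\chi\ge4$.
- Sequential models need $O(\sqrt\chi\log^3N)$ uploads at inverse-polynomial error. The exponent of $\chi$ cannot be lowered below $1/16$.
- Exact quantization needs between $\Omega(N^{1/4})$ and $O(\sqrt N)$ uploads, for every $\chi\ge27$.

## VI. Conclusions and Discussions

We have proved a converse to the inclusion of VQML models in MPS models. At fixed bond dimension and inverse-polynomial precision, one polynomial-size ansatz reproduces every bounded CMPS model, once each encoding gate may be repeated polylogarithmically many times. The repetitions must be sequential, and some error must be allowed.

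The circuit never needs a classical description of the angles, so Theorem 1 is also a sensing protocol. It estimates a bounded MPS function of $N$ unknown phases in one run, with cost linear in the inverse precision and with no prior localization of the phases. Qian *et al.* [20] obtain Heisenberg scaling for general analytic functions by first estimating all parameters, in the limit of large resources at fixed $N$. Our bound is nonasymptotic and polylogarithmic in $N$. For arbitrary bounded polynomials of degree $d$ in $m$ commuting operators, Ref. [19] shows that $\Omega(md)$ queries can be necessary. A CMPS model may have total degree $N$ in its $N$ variables, yet at constant $\chi$ and inverse-polynomial error our total is $O(N\log^3N)$.

Two ingredients have classical antecedents. Evaluating products by reversible additions between registers goes back to Ben-Or and Cleve [21]. Geometrically spaced zeros and poles are familiar from rational approximation of the square root [22], and rational approximations of $\sqrt{1-z}$ are used to shape noise in private prefix sums [23]. Here the filter is a function of the unknown matrix $S$, so the noise shaping must itself be paid for in encoding gates. Lemmas 2 and 3 show that every intermediate stage is affordable.

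Several points remain open. The optimal exponent of $\chi$ lies between $1/16$ and $1/2$. We do not know whether any growth with $N$ is needed at fixed $\chi$ and fixed $\epsilon$. Finally, our result concerns expressivity. The circuit is explicit once the gauge of Lemma 1 is given, but we do not claim that this gauge can be found efficiently or that the ansatz is easy to train.

## Appendix A: Norms of the filters

We prove Lemma 2. The case $\ell=0$ is trivial, so let $\ell\ge1$. For $z=e^{it}$ put

$$u_j=\tfrac12\ln\big(4^{-j}+|1-z|^2\big).$$

Then $|1-\lambda_jz|^2=(1-\lambda_j)^2+\lambda_j|1-z|^2=\lambda_je^{2u_j}$. Equation (6) gives

$$\begin{aligned}\ln|h_\ell|^2&=\sum_{j=1}^\ell(-1)^{\ell-j}\big(\ln\lambda_j^{-1}-2u_j\big)\\&=-u_\ell+(-1)^\ell u_1+\sum_{j=1}^\ell(-1)^{\ell-j}\ln\lambda_j^{-1}+\sum_{j=2}^\ell(-1)^{\ell-j}(u_{j-1}-u_j).\end{aligned}$$

An alternating sum of monotone nonnegative numbers is bounded in modulus by its largest term. The first sum is therefore at most $1/2$. The sequence $u_j$ is decreasing and convex in $j$, with successive differences at most $\ln2$, so the second sum is at most $\ln2$. Also $|u_1|\le\ln(\sqrt{17}/2)$. Hence

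$$|h_\ell|^2\le\sqrt{17e}\;e^{-u_\ell}\le7\big(4^{-\ell}+|1-z|^2\big)^{-1/2}.$$

The function $h_\ell$ is analytic on the closed unit disc, and $|1-e^{it}|\ge2|t|/\pi$ for $|t|\le\pi$. Parseval's identity yields

$$\sum_nh_{\ell,n}^2\le\frac7\pi\int_0^\pi\frac{dt}{\sqrt{4^{-\ell}+(2t/\pi)^2}}=\frac72\,\mathrm{arsinh}(2^{\ell+1})\le3(\ell+3).\qquad∎$$

## Appendix B: From oscillators to qubits

Let $M=\sum_k\chi_k$. Write each $V_k(t)$ as a Fourier transform of register $k$, multiplication by the phase (9), and the inverse transform. Write the shift of $q_0$ in the same way, with a linear phase. The ideal circuit then has $O(NL)$ steps.

### 1. The intermediate states

At each step the wave function $\Psi(y)$, $y\in\mathbb R^M$, is Gaussian, and each coordinate of $y$ is a position or a momentum. During a sweep, every quadrature has its value from either before or after that sweep.

The coefficients of $h_\ell$, and of $1/h_\ell=(1-\lambda_\ell z)h_{\ell-1}$, are at most $2\sqrt\Gamma$ in modulus. By Eq. (3), the mean and the covariance matrix of $(q,p)$ therefore have norm at most some $\beta=\mathrm{poly}(N,\chi,b)$, uniformly in $\phi$ and in the step. We take $\beta\ge1$.

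By the uncertainty relation, the covariance of $y$ lies between $I/(4\beta)$ and $\beta I$. If $\mu$ is the mean of $y$, it follows that

$$|\Psi(y)|\le(4\beta)^{M/4}e^{-\|y-\mu\|^2/(4\beta)},\qquad\big\|\nabla\ln|\Psi(y)|^2\big\|\le4\beta\|y-\mu\|. \tag{B1}$$

### 2. Sampling on a grid

Let $Q$ be a power of two and $\Delta=\sqrt{2\pi/Q}$. Let $\mathcal J\Psi$ be the vector of values $\Delta^{M/2}\Psi(y)$ on the grid $\Delta\{-Q/2,\dots,Q/2-1\}^M$. For a sufficiently large $Q=\mathrm{poly}(\beta,M,1/\delta)$, we have $\Delta\le\delta$ and the following three facts.

*(i) The weights $|\mathcal J\Psi|^2$ are within $O(\delta^2)$, in $\ell_1$, of the law of $y$ rounded to the lattice $\Delta\mathbb Z^M$.*

By Eq. (B1), rounding $y$ changes $\ln|\Psi|^2$ by at most $\kappa(\|y-\mu\|+1)$, where $\kappa=4\beta\Delta\sqrt M$. The total discrepancy on the grid is thus at most

$$\mathbb E\big[e^{\kappa(\|y-\mu\|+1)}-1\big]=O\big(\kappa\sqrt{\beta M}\big)$$

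once the right side is small. By Markov's inequality, the mass outside the grid cells is $O((\beta M+\beta^2)/Q)$.

*(ii) $\mathcal J$ carries the Fourier transform of a register to its discrete Fourier transform, with error $O(\delta)$.*

Since $Q\Delta^2=2\pi$, Poisson summation makes this exact for the periodized samples $\Delta^{M/2}\sum_{n\in\mathbb Z^M}\Psi(y+Q\Delta n)$. For $y$ on the grid, $n\ne0$ and $Q\Delta\ge4\beta$, we have $\|y+Q\Delta n-\mu\|\ge Q\Delta\|n\|/4$. By Eq. (B1), periodization changes the vector by at most

$$(8\pi Q\beta)^{M/4}\sum_{n\ne0}e^{-\pi Q\|n\|^2/(32\beta)}\le\delta .$$

This applies both before and after the transform.

*(iii) Just before a phase (9), the grid points with $\max(|c_1|,|c_2|)>\tau+1$ have total weight $O(\delta^2)$.*

By Eq. (4), rounding $y$ changes $c_\nu$ by at most $\sqrt{\chi M}\,\Delta\,(2\|y\|+1)$. This is at most one outside a set of probability $\delta^2$. The claim follows from (i) and Lemma 3, since $e^{-\Lambda}=\delta^2$.

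### 3. The circuit

Use $\log_2Q$ qubits per oscillator. The normalized sampled vacuum is a product of $Q$-dimensional states, so it can be prepared with $M\,\mathrm{poly}(Q)$ gates. The discrete Fourier transforms and the linear phase are standard circuits.

For the phase (9), reversibly compute multiples $a_\nu$ of $\delta$ with $|a_\nu+tc_\nu|\le\delta$, and apply $e^{ia_0}$. If $|a_1|,|a_2|\le2\tau$, select the unitaries of Lemma 4 from a table indexed by $(a_1,a_2)$. Otherwise select identities. Then uncompute the $a_\nu$. The table lists $O(\tau^2/\delta^2)$ circuits and does not depend on $f_C$.

Multiplication by a phase commutes with sampling. By (iii) and Lemma 4, this step therefore maps $\mathcal J\Psi\otimes|0\rangle$ to within $O(\delta)$ of the next sampled ideal state, with the ancilla again in $|0\rangle$. By (ii), the same holds for the Fourier steps. All implemented steps are unitary, so the errors add to $O(NL\delta)$. Fact (i) then gives the statement about the output distribution used in Sec. IV.

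The classical model enters only through the entries of the $A_k^\nu$. They have modulus at most $\sqrt\chi$ and are needed to $O(\log(Q\chi/\delta))$ bits. An initial layer of single-qubit gates writes these bits into a register, and the rest of the circuit is independent of the model. The total size is polynomial in $N,\chi,1/\eta$ and $1/\epsilon$. ∎

## Appendix C: Lower bound from the bond dimension

We prove Proposition 2. Let $N=4n$ and divide the angles into four blocks $\theta^1,\dots,\theta^4$ of size $n$.

For an absolute constant $C$, there is a tensor $X\in\{\pm1\}^{n\times n\times n\times n}$ with two properties:

- its four-linear form is at most $C\sqrt n$ in modulus on real unit vectors;
- each of its $n^2\times n^2$ flattenings has operator norm at most $Cn$.

Indeed, independent random signs have both properties with positive probability. This follows from Hoeffding's inequality and a union bound over nets of size $e^{O(n)}$ and $e^{O(n^2)}$, respectively.

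Define $u(\theta)\in\mathbb R^n$ by $u_i(\theta)=\sin\theta_i\prod_{j<i}\cos\theta_j$, so that $\|u\|\le1$. Set

$$f_C=\frac{X\big(u(\theta^1),u(\theta^2),u(\theta^3),u(\theta^4)\big)}{C\sqrt n}.$$

This is a bounded function in the span of $\mathbf T$. A cut inside a block leaves at most $n+1$ independent functions from that block on either side, and one side contains at most one full block. Every cut thus has rank at most $n(n+1)$, which gives $\chi\le N^2$.

Consider the functional

$$\mathcal L(g)=\sum_{i,j,k,l}X_{ijkl}\,\frac{\partial^4g}{\partial\theta^1_i\,\partial\theta^2_j\,\partial\theta^3_k\,\partial\theta^4_l}(0).$$

Since $\partial_ju_i(0)=\delta_{ij}$, we have $\mathcal L(f_C)=n^{7/2}/C$.

Now let $f_Q$ be an $(R,1/N)$-quantization, with $R\ge1$. As $\|O\|\le2$, the observable is a sum of two unitaries. Moving all fixed unitaries to one end, we can write $f_Q$ as a sum of two functions of the form

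$$\langle v|\prod_{t=1}^Je^{i\phi_{k(t)}Z_t/2}\,|v'\rangle .$$

Here $v,v'$ are unit vectors, the $Z_t$ are Hermitian unitaries, each angle occurs at most $2R$ times, and $J\le2RN$.

A mixed fourth derivative selects positions $t_1<t_2<t_3<t_4$. Fix one of the 24 orders in which the blocks can occupy them. Its contribution to $\mathcal L$ is

$$\frac1{16}\sum_{t_1<t_2}\ \sum_{t_3<t_4}K_{t_1t_2,\,t_3t_4}\,\mathbf 1[t_2<t_3]\,\big\langle Z_{t_2}Z_{t_1}v\,\big|\,Z_{t_3}Z_{t_4}v'\big\rangle, \tag{C1}$$

where each $t_i$ ranges over the gates of its block. The matrix $K$ is a flattening of $X$ with each row and column repeated at most $(2R)^2$ times. It has at most $(2Rn)^2$ rows and columns, and $\|K\|\le(2R)^2Cn$.

Split the condition $t_2<t_3$ according to the first binary digit at which the two positions differ. For each digit, the selected entries form submatrices of $K$ with disjoint rows and disjoint columns. The condition therefore increases the norm by a factor $O(\log(RN))$ at most. All vectors in Eq. (C1) are unit vectors, so

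$$|\mathcal L(f_Q)|=O\big(R^4n^3\log(RN)\big).$$

The difference $f_Q-f_C$ has degree at most $R$ in each angle and modulus at most $1/N$. Bernstein's inequality gives $|\mathcal L(f_Q-f_C)|\le R^4n^4/N\le R^4n^3$. Comparing with $\mathcal L(f_C)$, we obtain $R^4\log(RN)=\Omega(\sqrt N)$, which proves the proposition. ∎

## Appendix D: Lower bound from the precision

We prove Proposition 3. Choi [24] constructed a biquadratic form $F$ in $3+3$ real variables that is nonnegative but is not a sum of squares of real polynomials. Put

$$P(\theta)=c_0\,F\Big(\tan\frac{\theta_1}2,\dots,\tan\frac{\theta_6}2\Big)\prod_{i=1}^6\cos^2\frac{\theta_i}2 .$$

Since $F$ has degree at most two in each variable, $P$ is a trigonometric polynomial of degree at most one in each angle. Choose $c_0>0$ so that $0\le P\le1$. With $F_0=c_0F/16$, we have $P(\theta)=F_0(\theta)+O(\|\theta\|^6)$ near zero, and $P(\theta)=O(\|\theta\|^4)$ on all of $\mathbb R^6$.

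Our model is the product of $1-P$ over $N/6$ consecutive blocks of six angles. It is bounded, and its bond dimension is at most $3^3$.

### 1. The gap for one block

Let $\Sigma_R$ be the cone of functions $\|\psi(\theta)\|^2$, where $\psi$ is a vector-valued trigonometric polynomial with frequencies in $\{0,\dots,R\}^6$. This cone is closed, because the mean of such a function equals the trace of the Gram matrix of the coefficients of $\psi$.

We claim that for some $c>0$,

$$P+cR^{-4}\notin\Sigma_R\qquad\text{for all }R\ge1. \tag{D1}$$

The use of derivative bounds to quantify a local obstruction is in the spirit of Ref. [25].

Suppose instead that $P+c_nR_n^{-4}=\|\psi_n\|^2\in\Sigma_{R_n}$ with positive $c_n\to0$. The function $\Psi_n(y)=R_n^2\psi_n(y/R_n)$ has frequencies in $[0,1]^6$, and

$$\|\Psi_n(y)\|^2=R_n^4P(y/R_n)+c_n=O(1+\|y\|^4)$$

uniformly in $n$. Thus $\Psi_n(y)\prod_i(\sin y_i/y_i)^2$ is uniformly bounded and has spectrum in $[-2,3]^6$. Bernstein's inequality, applied to its inner product with any unit vector, bounds its derivatives. It follows that the third derivatives of $\Psi_n$ are uniformly bounded on the unit ball.

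The quadratic Taylor polynomial $\pi_n$ of $\Psi_n$ therefore satisfies $\|\Psi_n(y)-\pi_n(y)\|=O(\|y\|^3)$ there. With $t_n=c_n^{1/8}$, we get for every fixed $y$

$$t_n^{-2}\|\pi_n(t_ny)\|=\big(F_0(y)+O(t_n^2)+c_n^{1/2}\big)^{1/2}+O(t_n)\longrightarrow F_0(y)^{1/2}.$$

So $F_0$ is a limit of sums of squares of real polynomials of degree at most two. That cone is closed, which contradicts the choice of $F$ and proves Eq. (D1).

### 2. Many blocks

By Eq. (D1), there is a real linear functional $\mathcal E$, on trigonometric polynomials of degree at most $R$ in each angle, that is nonnegative on $\Sigma_R$ and negative on $P+cR^{-4}$. Extend it complex-linearly.

The matrix $[\mathcal E(e^{i(t-s)\cdot\theta})]_{s,t}$ is positive semidefinite and nonzero, with constant diagonal $\mathcal E(1)$. We may thus normalize $\mathcal E(1)=1$. Then every entry has modulus at most one, and $\mathcal E(1-P)>1+cR^{-4}$.

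Let $\mathcal E'=\mathcal E^{\otimes N/6}$. Its matrix is a tensor power of the one above, so it is also positive semidefinite. By Eq. (2), $\mathcal E'$ is nonnegative on

$$\|O\|-f_Q=\big\|(\|O\|-O)^{1/2}\psi(\phi)\big\|^2 .$$

Moreover, $f_C-f_Q$ has at most $(2R+1)^N$ Fourier coefficients, each of modulus at most $\epsilon$. Therefore

$$(1+cR^{-4})^{N/6}\le\mathcal E'(f_C)\le\|O\|+\epsilon\,(2R+1)^N,$$

which is Eq. (10). If $\|O\|\le2$, $\epsilon\le(3N)^{-N}$ and $R\le N$, the right side is at most three. This forces $R=\Omega(N^{1/4})$. ∎
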